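\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\def\zo{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Key}{\mathrm{Key}}

\title{Symmetry of Information in a Relativized Pessiland}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Symmetry of information is sharpest when complexities are easy to obtain. Its polynomial-time version is known to follow, under derandomization, from an efficient algorithm that approximates time-bounded Kolmogorov complexity. Conversely, the chain rule for arbitrarily many strings yields such an algorithm. We show that for the usual law, with two strings, the converse fails relative to an oracle. There, polynomial-time symmetry holds with logarithmic error for all strings and all conditions, yet complexity cannot be approximated in coNP/poly, and $\mathrm{UP}\cap\mathrm{coUP}$ is exponentially hard on average. Hardness of approximation is also compatible with the chain rule for any efficiently computable, nondecreasing number $t^{o(1)}$ of strings, where $t$ is the time bound, and this threshold is optimal. For symmetry without a condition, another oracle makes approximation on $n$-bit strings require circuits of size $2^{\Omega(n/\log n)}$, which is again optimal. Relative to a third oracle, symmetry holds together with $\mathrm{NP}=\mathrm{EXP}\subseteq\mathrm{P/poly}$.
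\end{abstract}

\section{Introduction}

The Kolmogorov--Levin theorem~\cite{ZL} says that for $n$-bit strings $x$ and $y$,
\[
C(x)+C(y\mid x)\le C(x,y)+O(\log n).
\]
This is what makes mutual information symmetric. Zimand~\cite{Z11,Z12} traced the error term to the cost of knowing the complexities involved, and showed that it shrinks when these numbers have short descriptions. Some hypothesis of this kind is needed. A shortest program for $x$ also describes the pair $(x,C(x))$, so the error for this pair is $C(C(x)\mid x)\pm O(1)$. Thus sharp symmetry and easy access to complexity go together. We ask whether they still go together in polynomial time.

Let $C^t$ denote complexity with time bound $t$. The \emph{chain rule for $\ell(t)$ strings} is the assertion that, for some constant $d$,
\begin{equation}\label{e:chain}
\sum_{i=1}^h C^{t^d}(x_i\mid z,x_1,\dots,x_{i-1})\le C^t(x_1,\dots,x_h\mid z)+dh\log t
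\end{equation}
for all $t\ge2$, all $h\le\ell(t)$, and all strings $z,x_1,\dots,x_h$ of total length at most $t$. The case $\ell=2$ is \emph{conditional symmetry of information}. The case in which moreover $z$ is empty is \emph{symmetry of information} (SoI).

Kolmogorov proposed time-bounded symmetry as a test case for proving that exhaustive search is unavoidable (see~\cite{Lev}). SoI follows from $\mathrm P=\mathrm{NP}$, and it rules out one-way functions~\cite{LM,LW}. Hirahara~\cite{Hir} and Goldberg and Kabanets~\cite{GK} derived it from the errorless average-case easiness of NP. Apart from derandomization, what this proof needs is a polynomial-time algorithm for GapMINKT. In that problem, for some fixed polynomial $p$, one is given $(x,1^s,1^t)$ and must distinguish
\[
C^t(x)\le s\qquad\text{from}\qquad C^{p(t+|x|)}(x)>s+\log p(t+|x|).
\]
So easy complexity gives symmetry here too.

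Converses are known for several variants. A probabilistic average-case form of SoI is equivalent to the absence of one-way functions~\cite{HILNO}. Kabanets and Kolokolova~\cite{KK} showed that the chain rule for an \emph{unrestricted} number of strings is equivalent to the easiness of a conditional version of GapMINKT together with exponential circuit lower bounds for E. Related equivalences hold for Levin-style complexities~\cite{HMO,GHLLO}. To our knowledge, the question for the original law has remained open. Does symmetry for two strings make complexity easy? Does it make NP easy on average, or imply $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$?

We show that none of these implications has a relativizing proof. From now on, all complexities, algorithms and circuits are relative to the oracle under discussion.

\begin{definition}
Let $k(n)\ge n$. An oracle is \emph{$k$-hard} if there are a constant $d$ and a Boolean function $f$ such that the following hold for all large $n$, with $k=k(n)$.
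\begin{description}
\item[(H1)] Every nondeterministic circuit of size at most $2^{n/5}$ that accepts at least half of its inputs accepts some $x$ with $C^{(k+|x|)^d}(x)\le k$.
\item[(H2)] The values of $f$ on $\zo^n$ have unique certificates of length at most $k$, verifiable in time $\poly(k)$. No circuit of size at most $2^{n/5}$ agrees with $f$ on more than a fraction $1/2+2^{-n/5}$ of $\zo^n$.
\end{description}
\end{definition}

A smaller $k$ means greater hardness. At least half of the strings of length $3k$ have complexity at least $3k-1$. Hence, by (H1), GapMINKT on such strings, with $t=\poly(k)$, requires co-nondeterministic circuits of size above $2^{n/5}$.

\begin{theorem}[Main Theorem]\label{t:main}
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is an $O(n^{1+\varepsilon})$-hard oracle relative to which conditional SoI holds.
\item[(b)] Let $\ell$ be nondecreasing and computable in time $\poly(\log t)$, with $2\le\ell(t)\le t$ and $\ell(t)=t^{o(1)}$. There is a $2^{o(n)}$-hard oracle relative to which the chain rule for $\ell(t)$ strings holds.
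\end{enumerate}
Relative to these oracles, $\mathrm{GapMINKT}\notin\mathrm{coNP/poly}$. In case (a), $\mathrm{UP}\cap\mathrm{coUP}$ is exponentially hard on average under the uniform distribution.
\end{theorem}

The proof that SoI excludes one-way functions relativizes. So the oracle in (a) is a Pessiland in the sense of Impagliazzo~\cite{I95}: it has problems in NP that are hard on average, and no one-way functions. A relativized Pessiland was given by Wee~\cite{Wee}, and oracles violating variants of symmetry by Lee and Romashchenko~\cite{LR}. The difficulty here is to keep symmetry for \emph{every} pair of strings, including the pairs that encode the hard instances and their solutions.

If the condition $z$ is dropped, more hardness is possible.

\begin{theorem}\label{t:tight}
There is an $O(n\log n)$-hard oracle relative to which SoI holds. In particular, relative to it, GapMINKT on $N$-bit strings with $t=\poly(N)$ requires circuits of size $2^{\Omega(N/\log N)}$.
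\end{theorem}

All three bounds on $k$ have the best possible form. This follows from the method of cutting a string into blocks, used in~\cite{Per,KK}. We include the argument for comparison and do not claim it as new.

\begin{proposition}\label{p:opt}
Relative to any $k$-hard oracle, SoI implies $k=\Omega(n\log n)$, conditional SoI implies $k\ge n^{1+\Omega(1)}$, and the chain rule for $t^{\Omega(1)}$ strings implies $k\ge2^{\Omega(n)}$.
\end{proposition}

Thus a relativizing proof of the theorem of Kabanets and Kolokolova needs polynomially many strings. Also, conditional SoI fails relative to the oracle of Theorem~\ref{t:tight}. So SoI, conditional SoI and the unrestricted chain rule are separated from one another by oracles.

Our last result concerns circuit lower bounds. Perifel~\cite{Per} derived $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$ from a form of conditional symmetry in which $t$ is only multiplied by a polynomial in the length of the strings. With the standard overhead $t^d$, this implication fails relative to an oracle.

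\begin{theorem}\label{t:exp}
There is an oracle relative to which conditional SoI holds and $\mathrm{UP}=\mathrm{NP}=\mathrm{EXP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\subsection{Proof techniques}

The classical proof of symmetry sorts the programs of length $m$ by the first component of their output. If $R$ programs give $x$, then $x$ is specified by $m-\log R$ bits, and $y$ by another $\log R$ bits. This only requires counting, which a PSPACE oracle can do.

To create hardness we add \emph{vaults}, which hold random strings protected by passwords. They immediately threaten symmetry. A program for $(x,y)$ pays for a password once, while separate programs for $x$ and $y$ may both have to pay. We therefore let the password become shorter by a constant factor whenever the running time is raised to a fixed power. Between polynomial and exponential time this happens only logarithmically often, so a password of polynomial length gives exponential security.

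This works if programs that open the vault are rare, because the counting argument then saves enough bits to pay for two shorter passwords. But the condition $z$ may reveal part of a password, and one vault may help to open another. So we add a second rule: a vault opens free of charge to anyone who exhibits a distribution under which its keys are unexpectedly frequent. Markov's inequality shows that this rule is safe. Every vault is now either free or rare, and we handle the vaults one at a time.

For Theorem~\ref{t:tight} we can afford only an additive decrease of the password length. There the string $x$ itself serves as part of a password, and its value is measured by a likelihood ratio.

Several ingredients have precedents. Oracles that reveal more to longer queries were used by Impagliazzo~\cite{I11} and by Hirahara and Nanashima~\cite{HN} to make NP easy on average, and the exponent $n/\log n$ also occurs in~\cite{HN}. Learning frequent queries goes back to Impagliazzo and Rudich~\cite{IR}. Repeatedly shrinking a witness at polynomial cost resembles the amplification lemma of Paturi and Pudl\'ak~\cite{PP}. Hiding exponential-time computations behind an advice string is an idea of Wilson~\cite{Wil}.

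\section{Preliminaries}

\subsection{Notation and background on time-bounded complexity}

Fix a universal oracle machine $U$ with polynomial simulation overhead. Then $C^t(x\mid z)$ is the least length of a program $p$, $|p|\le t$, such that $U(p,z)$ prints $x$ within $t$ steps. It is $\infty$ if there is no such program. Finitely many values of $t$ affect only the constant in~(\ref{e:chain}), so we always assume that $t$ is large. Logarithms are binary, and $s{\upharpoonright}a$ is the $a$-bit prefix of $s$.

The size of a circuit counts its inputs, gates and wires. There are $2^{O(S\log S)}$ oracle circuits of size at most $S$, and a computation of such a circuit makes at most $S$ queries, each of length at most $S$.

All our oracles contain the PSPACE-complete language QBF. Hence a function with polynomially long values that is computable in polynomial space without an oracle is computable in polynomial time. We also use the following fact. If objects with nonnegative weights of sum at most $N$ are sorted by decreasing weight, with ties broken lexicographically, then an object of weight $w>0$ has position at most $N/w$.

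\subsection{Vaults and hardness}

A \emph{vault} is a nonempty string $v$. Its \emph{secret} $\sigma_v$ consists of a \emph{lock} $s_v$ and a \emph{content} $\tau_v$. All locks and contents are independent, uniformly random infinite binary sequences. The lock determines a set of strings $\Key_v$. If $q\in\Key_v$, we say that the \emph{request} $q$ \emph{opens} $v$. The reply to $q$ is a self-delimiting string
\[
\Phi\bigl(q,\{(v,\sigma_v): q\text{ opens }v\}\bigr),
\]
where $\Phi$ is a fixed function. The oracle $O$ is the join of QBF and the set of pairs $(q,i)$ such that bit $i$ of the reply to $q$ is $1$. For a set $F$ of vaults, $O_F$ is the oracle obtained by deleting the vaults outside $F$ from the second argument of $\Phi$. It does not depend on their secrets.

We call $O$ a \emph{vault oracle} with password length $a(n)\ge10n$ if:
\begin{description}
\item[(V1)] A fixed request of length at most $2^{|v|}$ opens $v$ with probability at most $2^{-10|v|}$.
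\item[(V2)] Each vault $v$ has a unique password, of length $a(|v|)$. Given $v$, $w$ and $1^N$, one can check in polynomial time whether $w$ is the password, and if so obtain $\tau_v{\upharpoonright}N$.
\end{description}

\begin{lemma}\label{l:guess}
Let $T$ be a set of vaults. Fix all contents, and all locks outside $T$. A deterministic strategy makes at most $N$ requests, chosen among those that open each $v\in T$ with probability at most $2^{-10|v|}$. After each request it learns which vaults of $T$ were opened, and their locks. The probability that it opens at least $r$ vaults of $T$ is at most
\[
\Bigl(N\sum_{v\in T}2^{-10|v|}\Bigr)^r .
\]
\end{lemma}

\begin{proof}
Fix distinct $v_1,\dots,v_r\in T$ and indices $i_1\le\dots\le i_r\le N$. Consider a fictitious run in which openings of $v_h$ are reported only from request $i_h$ on, and other vaults of $T$ are never reported. In this run, request $i_h$ is determined by the locks of $v_1,\dots,v_{h-1}$. So the probability that request $i_h$ opens $v_h$ for every $h$ is at most $\prod_h2^{-10|v_h|}$.

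If $v_1,\dots,v_r$ are the first $r$ vaults opened in the real run, and $i_1,\dots,i_r$ are the times of their first openings, then the two runs make the same first $i_r$ requests. Summing over all choices proves the lemma. \qed
\end{proof}

The next proof uses the familiar method of making the failure probability small enough for a union bound over all circuits.

\begin{lemma}\label{l:hard}
A vault oracle with password length $a(n)$ is almost surely $2a(n)$-hard.
\end{lemma}

\begin{proof}
Take a large $n$ and fix the secrets of the vaults whose length is not $n$. These vaults are never deleted, and in this proof ``vault'' means a vault of length $n$. Put $S=\lfloor2^{n/5}\rfloor$ and $r=\lceil2^{n/4}\rceil$. We show that each circuit $D$ of size at most $S$ violates (H1) or (H2) with probability $2^{-\Omega(r)}$. Since $S\log S=o(r)$, the union bound and the Borel--Cantelli lemma then finish the proof. Note that there are at most $2^{nr}$ sets of fewer than $r$ vaults.

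\smallskip\noindent\emph{Property (H2).}
Let $f(v)$ be the first bit of $\tau_v$. The password of $v$ is its certificate. Running $D$ on all of $\zo^n$ takes at most $S2^n$ requests. By Lemma~\ref{l:guess}, except with probability $2^{-r}$ they open a set $A$ of fewer than $r$ vaults, and $D$ computes the same function with $O_A$ as with $O$.

For each fixed $A$, the function computed with $O_A$ is independent of the bits $f(v)$, $v\notin A$. By Hoeffding's inequality, it agrees with more than $2^{n-1}+2^{3n/4}$ of these bits with probability at most $\exp(-2^{n/2})$. Sum over all $A$ with $|A|<r$. Except with probability $2^{-\Omega(r)}$, the circuit is right on at most $2^{n-1}+2^{3n/4}+r$ inputs, as required.

\smallskip\noindent\emph{Property (H1).}
Let $D$ be nondeterministic, with $N\le S$ input bits, and put $g_v=\tau_v{\upharpoonright}N$. By (V2), $g_v$ is printed in time $\poly(a(n)+N)$ by a program containing $v$, $N$ and the password. This program has length at most $2a(n)$. So it suffices to show that $D$ accepts some $g_v$ if it accepts half of its inputs.

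Partition the vaults into $2rS$ blocks, each of size at least $2^{n/2}+r$. For a block $T$ and $A\subseteq T$, let $X(T,A)$ be the set accepted by $D$ when the vaults of $T\setminus A$ are deleted.

For each $T$ consider the following strategy, which knows all contents and all locks outside $T$. It starts with $A=\emptyset$. It finds some $g_v\in X(T,A)$ and a computation witnessing this membership, and it gives up if there is none. It then makes the requests of that computation. If they open no vault of $T\setminus A$, it \emph{succeeds}: the computation is valid relative to $O$, so $D$ really accepts $g_v$. Otherwise it adds the newly opened vaults to $A$ and repeats, stopping when $|A|\ge r$.

Except with probability $2^{-\Omega(r)}$, the following three statements hold.
\begin{enumerate}
\item No request of length at most $S$ opens $r$ vaults. This follows from Lemma~\ref{l:guess} and a union bound over the requests.
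\item None of the strategies reaches $|A|\ge r$. Each makes at most $rS$ requests, so Lemma~\ref{l:guess} applies again.
\item Whenever $|A|<r$ and $X(T,A)$ has density at least $1/4$, it contains some $g_v$. Indeed, $X(T,A)$ is independent of the strings $g_v$ with $v\in T\setminus A$, so a given pair $(T,A)$ fails with probability at most $(3/4)^{2^{n/2}}$.
\end{enumerate}
Suppose they hold and $D$ accepts at least half of its inputs. Choose one accepting computation for each accepted input. By statement 1, each of them opens at most $rS$ vaults. Hence for some block $T$, at least half of them open no vault of $T$. For this $T$, every set $X(T,A)$ has density at least $1/4$. By statements 2 and 3, the strategy for $T$ succeeds. \qed
\end{proof}

\section{Proof of the Main Theorem}\label{s:main}

\subsection{The oracle}

In case (a) let $\ell=2$. Fix an integer $c\ge2$ and put
\[
t_j=2^{c^j},\qquad \ell_j=\ell(t_j),\qquad J(n)=\lfloor\log_c n\rfloor,\qquad
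a_j(n)=10n\prod_{i=j+1}^{J(n)}4\ell_i ,
\]
where $a_j(n)$ is defined for $0\le j\le J(n)$. Thus $a_{j-1}(n)=4\ell_j a_j(n)$. Let
\[
F_j=\{v:2^{|v|}<t_j\}=\{v:J(|v|)<j\}.
\]
This set has fewer than $2t_j$ elements.

Requests are tuples and may be padded to any greater length. A request of \emph{level} $j$ must have length at least $t_j$. A request $q$ opens a vault $v$ of length $n$ if and only if $n\le|q|$ and one of the following holds.
\begin{description}
\item[Public request.] $q=(\mathsf{public},v)$ and $|q|>2^n$. These requests have no level.
\item[Password request of level $j$.] $q=(\mathsf{pass},j,v,w)$, where $0\le j\le J(n)$ and $w=s_v{\upharpoonright}a_j(n)$.
\item[Heavy request of level $j$.] $q=(\mathsf{heavy},j,M)$, where $1\le j\le J(n)$ and $M$ is a machine without an oracle. Using space at most $|q|$, the machine prints a nonempty list of strings of length at most $|q|$ and halts. At least a fraction $2^{-a_{j-1}(n)/2}$ of the entries, counted with repetitions, are requests of level less than $j$ that open $v$.
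\end{description}
This is a definition by induction on $j$. The reply to $q$ lists the triples $(v,s_v{\upharpoonright}|q|,\tau_v{\upharpoonright}|q|)$ for all opened vaults $v$, in length-lexicographic order.

\begin{lemma}\label{l:keys}
A fixed request $q$ of level $j\le J(|v|)$, of any length, opens $v$ with probability at most $2^{-a_j(|v|)}$. Whether a request $q$ opens $v$ is decidable in space $\poly(|q|)$ from $q$, $v$ and $s_v{\upharpoonright}|q|$.
\end{lemma}

\begin{proof}
The probability bound is clear for password requests. For a heavy request the list is fixed. By induction, the expected fraction of entries that have level less than $j$ and open $v$ is at most $2^{-a_{j-1}(|v|)}$. Markov's inequality bounds the probability by $2^{-a_{j-1}(|v|)/2}\le2^{-a_j(|v|)}$.

To decide a heavy request, simulate $M$, test its entries recursively, and count. The entries are no longer than $q$, and the recursion has depth at most $j\le|q|$. \qed
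\end{proof}

So this is a vault oracle with password length $a_0(n)$, and it is almost surely $2a_0(n)$-hard. In case (a), $a_0(n)\le10n^{1+3/\log c}$, and we choose $c$ with $3/\log c\le\varepsilon$. In case (b),
\[
\log a_0(n)=\log(10n)+\sum_{i=1}^{J(n)}\bigl(2+o(c^i)\bigr)=o(n).
\]
It remains to prove that~(\ref{e:chain}) holds almost surely.

\subsection{Free vaults and paid vaults}\label{s:proc}

Fix $t$, and strings $z$ and $p^*$ of length at most $t$. Put $m=|p^*|$. By the \emph{true run} we mean the first $t$ steps of $U(p^*,z)$ with oracle $O$. Choose $j$ with $t_{j-1}\le t<t_j$, so that $t_j\le t^c$. Let
\[
T=\{v\notin F_j:|v|\le t\}.
\]
Every $v\in T$ has $2^{|v|}>t$ and $J(|v|)\ge j$. A run of $t$ steps can open only vaults of $F_j\cup T$, and it can open those of $T$ only by requests of level less than $j$.

We describe a procedure that maintains a set $P$ of programs and a set $F$ of vaults. Initially $P=\zo^m$ and $F=F_j$. Let $L(P,F)$ be the list that contains, for each $p\in P$, the requests made in $t$ steps by $U(p,z)$ with oracle $O_F$, filled up to $t$ entries with empty strings. Let $q(P,F)$ be a heavy request of level $j$ whose machine prints this list. We specify it below. The procedure repeatedly performs the first applicable step among the following.
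\begin{description}
\item[Free step.] If $q(P,F)$ opens a vault of $T\setminus F$, add the first such vault to $F$.
\item[Paid step.] If the true run opens a vault outside $F$, take its first request that does so, and the first vault $u\notin F$ that this request opens. Keep in $P$ only the programs whose run with $O_F$ makes a request in $\Key_u$. Then add $u$ to $F$.
\end{description}
It stops when neither step applies.

The \emph{record} of the procedure lists the vaults of $F$ in order of insertion, with the first $t$ bits of each lock and content, and marks the paid vaults. Given $z,t,m$ and the record, Lemma~\ref{l:keys} lets us simulate $t$ steps with $O_F$ in space $\poly(t+|F|)$. We can also decide whether $p\in P$: for each marked $u$, run $p$ with the vaults that precede $u$ and test its requests. So $L(P,F)$ is printed in space $\poly(t+|F|)$ by a fixed machine with these data built in. We use this machine in $q(P,F)$ and pad the request to a sufficiently large fixed polynomial in $t+|F|$.

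The program $p^*$ is never removed from $P$. Indeed, its run with $O_F$ follows the true run up to and including the first request that opens a vault outside $F$. For the same reason, when the procedure stops, the run of $p^*$ with $O_F$ is the true run.

At a paid step, $q(P,F)$ does not open $u$. Hence fewer than $t|P|\,2^{-2\ell_j a_j(|u|)}$ entries of the list open $u$, and this also bounds the new size of $P$. Since $\log t\le|u|\le a_j(|u|)/10$, the final set $P$ satisfies
\begin{equation}\label{e:small}
1\le|P|\le2^{m-\ell_jA},\qquad\text{where } A=\tfrac32\sum_{u\text{ paid}}a_j(|u|).
\end{equation}
In particular $A\le t$.

\begin{lemma}\label{l:short}
Almost surely, for all large $t$ and all $z,p^*$ of length at most $t$, the procedure performs fewer than $5t$ steps.
\end{lemma}

\begin{proof}
Fix $t,z,p^*$. A strategy as in Lemma~\ref{l:guess} can first carry out the true run and then follow the procedure, making one heavy request per step. Lemma~\ref{l:keys} shows that these requests are permitted. If the procedure performs $5t$ steps, the strategy opens $5t$ vaults of $T$ with at most $6t$ requests. Since $\sum_{v\in T}2^{-10|v|}\le2t^{-9}$, this has probability at most $2^{-5t}$. There are fewer than $2^{2t+2}$ pairs $(z,p^*)$, so the Borel--Cantelli lemma applies. \qed
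\end{proof}

\subsection{The descriptions}\label{s:desc}

Fix an oracle for which the conclusions of Lemmas~\ref{l:hard} and~\ref{l:short} hold. Let $h\le\ell(t)\le\ell_j$, and let $p^*$ be a shortest program that prints $(x_1,\dots,x_h)$ from $z$ in $t$ steps. If no such program exists, (\ref{e:chain}) is trivial.

The \emph{advice} consists of $t$, $m$, and the list of paid vaults $u$ with the strings $s_u{\upharpoonright}a_j(|u|)$. An entry takes at most $a_j(|u|)+2|u|+3\le\frac32a_j(|u|)$ bits. So the advice has a self-delimiting encoding of length $A+O(\log t)$.

From $z$ and the advice, a decoder can reconstruct the final record without knowing $p^*$. It reads the vaults of $F_j$ by public requests. At each step it asks $q(P,F)$ and reads at most $|F|+1$ entries of the reply. This tells it whether a free step applies, and gives the data for that step. If no free step applies, it takes the next vault in the advice and reads it by a password request of level $j$. If the advice is also exhausted, it stops. Since $|F|\le2t^c+5t$, all this takes time $\poly(t)$.

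Let $P_0$ be the final set $P$. For $i\ge1$, let $P_i$ consist of those $p\in P_0$ that, on condition $z$ and with the final oracle $O_F$, print within $t$ steps a tuple beginning with $x_1,\dots,x_i$. Then $p^*\in P_h$.

Given $z,x_1,\dots,x_{i-1}$, weight each string by the number of programs in $P_{i-1}$ that print it as their $i$th component. The string $x_i$ has position at most $|P_{i-1}|/|P_i|$ in the order of decreasing weight. It is computable in polynomial space from this position and the record. Therefore
\[
C^{\poly(t)}(x_i\mid z,x_1,\dots,x_{i-1})\le\log\frac{|P_{i-1}|}{|P_i|}+A+O(\log t).
\]
By~(\ref{e:small}), the sum over $i$ is at most
\[
\log|P_0|+hA+O(h\log t)\le m+O(h\log t).
\]
This is~(\ref{e:chain}), and Theorem~\ref{t:main} is proved. \qed

\section{Optimal hardness for symmetry without a condition}

We now prove Theorem~\ref{t:tight}.

\subsection{The oracle}

Keep $t_j$, $J(n)$ and $F_j$, with $c=2$. Split each lock into a \emph{pin} $\pi_v$ of $10|v|$ bits and independent infinite sequences $s_{v,0},\dots,s_{v,J(|v|)}$. Put
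\[
b_j(v)=40|v|\,(J(|v|)-j+1),\qquad b_j(V)=\sum_{v\in V}b_j(v),\qquad \|V\|=\sum_{v\in V}|v|.
\]
Each request now \emph{names} a set of vaults, and it is either granted or refused. A granted request \emph{enters} all the vaults it names. A refused request gets the empty reply. As before, a request of level $j$ has length at least $t_j$.

The reply to a granted request $q$ of level $j$ gives, for each named vault $v$, the pin and the first $|q|$ bits of $\tau_v,s_{v,0},\dots,s_{v,j}$. It does not reveal the sequences of higher levels. There are three kinds of requests.

A \emph{public request} $q$ names one vault $v$. It is granted if $|q|>2^{|v|}$, and its reply is as above, for all levels.

A \emph{password request} of level $j$ names one vault $v\notin F_j$. It is granted if it supplies $\pi_v$ and $s_{v,j}{\upharpoonright}b_j(v)$.

A \emph{row request} of level $j\ge1$ names a finite set $V$ disjoint from $F_j$. It supplies a pin for each $v\in V$, strings $x$ and $w$, and numbers $m\le t$ with $t_{j-1}\le t<t_j$. To decide it, define the \emph{restricted run} of a program as follows: run it for $t$ steps, refuse all requests naming a vault outside $F_j\cup V$, and answer the other requests correctly. Only levels less than $j$ occur in such a run.

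Let $R_V(x)$ be the number of programs in $\zo^m$ whose restricted run enters every vault of $V$ and prints a pair with first component $x$. For $W\subseteq V$ put
\[
R_W(x)=\mathbb E\bigl[R_V(x)\bigm|(\sigma_v)_{v\in F_j\cup W}\bigr],\qquad N_W=\sum_xR_W(x).
\]
The dependence on $t,m,V$ is left implicit. The row request is granted if all its pins are correct, $w$ is a prefix of the bitwise sum $\bigoplus_{v\in V}s_{v,j}$, $R_V(x)>0$, and
\begin{equation}\label{e:row}
2^{|w|}R_V(x)\ge2^{b_j(V\setminus W)}R_W(x)\qquad\text{for all }W\subseteq V.
\end{equation}

By induction on $j$, the number $R_V(x)$ depends only on the pins and the first $t$ bits of $\tau_v$ and $s_{v,i}$, for $v\in F_j\cup V$ and $i<j$. The number $R_W(x)$ is computable in space $\poly(t+\|V\|)$ from the corresponding data for $F_j\cup W$. To compute it, loop over the missing bits and over the programs, and decide their requests recursively. These requests have length at most $t$, each recursive call stores polynomially many bits, and the depth is at most $j$.

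Say that $q$ opens $v$ if $|q|>2^{|v|}$, or if $q$ names $v$ with the correct pin. A request is refused unless it opens all the vaults it names, and a request of level $j$ opens all of $F_j$. So every reply is determined by the request and the secrets of the opened vaults. Thus we have a vault oracle. The password of $v$ consists of $\pi_v$ and $s_{v,0}{\upharpoonright}b_0(v)$. By Lemma~\ref{l:hard}, the oracle is almost surely $O(n\log n)$-hard.

\subsection{Few programs enter a set of vaults}

\begin{lemma}\label{l:rare}
Almost surely, the following holds for all large $t$, with $t_{j-1}\le t<t_j$. For all $m\le t$, all finite $V$ disjoint from $F_j$, and all $W\subseteq V$,
\[
N_W\le t^3\,2^{m-b_{j-1}(V)+4\|V\|}.
\]
\end{lemma}

\begin{proof}
First consider a fixed request of level $i$ naming a set $V'$, and let $Z\subseteq V'$ be nonempty. We claim that, conditioned on all secrets outside $Z$, it is granted with probability at most $2^{-b_i(Z)}$.

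This is clear for a password request. For a row request, the conditioning fixes $R_{V'\setminus Z}(x)$, which is the conditional mean of $R_{V'}(x)$. If this mean is zero, the request is refused. Otherwise, by Markov's inequality, the instance of~(\ref{e:row}) for $V'\setminus Z$ holds with probability at most $2^{|w|-b_i(Z)}$. The prefix condition has probability $2^{-|w|}$. The two events are independent, because $R_{V'}(x)$ does not depend on the sequences $s_{v,i}$. This proves the claim.

Now fix $t$, $V$ and a program. For each $v\in V$ choose an index $i_v\le t$, meant to be the number of the request that first enters $v$. Modify the restricted run so that all requests naming $v$ before request $i_v$ are refused.

Let $Z=\{v:i_v=g\}$ be nonempty. Request $g$ of the modified run is determined by the secrets of $F_j$ and of the vaults with $i_v<g$. If the indices are correct, the two runs coincide, and this request names all of $Z$, names no vault with $i_v>g$, and is granted. It is not a public request, since $2^{|v|}>t$ for $v\in Z$, and its level is less than $j$. By the claim, this event has conditional probability at most $2^{-b_{j-1}(Z)}$. It depends only on $F_j$ and the vaults with $i_v\le g$, so these bounds multiply.

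There are $t^{|V|}\le2^{\|V\|}$ choices of indices. Hence
\[
\mathbb E\,N_W=\mathbb E\,N_V\le2^{m-b_{j-1}(V)+\|V\|}.
\]
By Markov's inequality, the asserted bound fails for given $t,m,V,W$ with probability at most $t^{-3}2^{-3\|V\|}$. The sum of $2^{-3\|V\|}$ over all pairs $W\subseteq V$ is at most $\prod_v(1+2\cdot2^{-3|v|})<2$. So the failure probability for a given $t$ is $O(t^{-2})$, and the Borel--Cantelli lemma applies. \qed
\end{proof}

\subsection{The descriptions}

Fix an oracle for which the conclusions of Lemmas~\ref{l:hard} and~\ref{l:rare} hold. Let $p^*$ be a shortest program printing $(x,y)$ in $t$ steps. Put $m=|p^*|$ and choose $j$ with $t_{j-1}\le t<t_j$. Let $V$ be the set of vaults outside $F_j$ that $p^*$ enters. Then $\|V\|\le t^2$. The restricted run of $p^*$ is its real run, so $R_V(x)\ge1$.

Choose $W\subseteq V$ to maximize
\[
\mu=2^{b_j(V\setminus W)}R_W(x).
\]
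Then $\mu\ge R_V(x)$. Both descriptions below contain $t,m,V,W$ and the pins of $V$. This takes at most $16\|V\|+O(\log t)$ bits in each. Both decoders read $F_j$ by public requests.

To describe $x$, add the strings $s_{v,j}{\upharpoonright}b_j(v)$ for $v\in W$, and the position of $x$ in the order of decreasing $R_W$. The decoder reads $W$ by password requests and then finds $x$ in polynomial space. Thus
\[
C^{\poly(t)}(x)\le b_j(W)+\log\frac{N_W}{R_W(x)}+16\|V\|+O(\log t).
\]

To describe $y$ given $x$, add the prefix $w$ of $\bigoplus_{v\in V}s_{v,j}$ of length $\lceil\log(\mu/R_V(x))\rceil$, and the index of $p^*$ among the programs counted by $R_V(x)$. The length of $w$ is polynomial in $t$. By the choice of $W$, all the inequalities~(\ref{e:row}) hold, so the decoder can read $V$ by one row request. If $V$ is empty, no request is needed. It then finds $p^*$ in polynomial space and runs it. Thus
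\[
C^{\poly(t)}(y\mid x)\le\log\mu+16\|V\|+O(\log t).
\]

The two bounds add up to $b_j(V)+\log N_W+32\|V\|+O(\log t)$. By Lemma~\ref{l:rare}, this is at most
\[
m+b_j(V)-b_{j-1}(V)+36\|V\|+O(\log t)\le m+O(\log t),
\]
because $b_{j-1}(V)-b_j(V)=40\|V\|$. Theorem~\ref{t:tight} follows. \qed

\section{Symmetry together with $\mathrm{NP}=\mathrm{EXP}$}

To prove Theorem~\ref{t:exp}, we modify the oracle of Section~\ref{s:main} so that a password also gives access to exponential space. Take $c=\ell=2$, so that $a_0(n)\le10n^4$. Use only the vaults $0^n$. Set all contents to zero, and set the lock of $0^n$ to zero after its first $a_0(n)$ bits. The secret of a vault is now just its password. We make three further changes.
\begin{enumerate}
\item Every request has a \emph{rank} $e\ge0$, written in unary. Public and password requests have rank $0$. A request of rank $e\ge1$ contains a \emph{licence}, which is a password request of level $0$ for $0^e$. The licence is \emph{valid} if it opens $0^e$. A request with an invalid licence gets the empty reply.
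\item In a heavy request $q$ of rank $e$, the machine may use space $|q|2^e$, and entries of rank above $e$ never count as opening a vault. The validity of licences plays no part in the definition of $\Key_v$.
\item A request $q=(\mathsf{compute},M)$ of rank $e$ opens no vault. If the machine $M$, which has no oracle, halts in space $|q|2^e$, the reply is its output bit. Otherwise the reply is empty.
\end{enumerate}
We regard a computation as making each licence as a separate request, just before the request containing it. In $O_F$, licences for vaults outside $F$ are invalid.

The probability bound of Lemma~\ref{l:keys} is unchanged, since its proof used only that the list is fixed. The space bound becomes $\poly(|q|)2^e$ for rank $e$. Indeed, simulating $M$ and counting its entries takes $\poly(|q|)$ times the space allowed to $M$, and ranks do not increase in the recursion.

\paragraph{Conditional symmetry.}
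We repeat Sections~\ref{s:proc} and~\ref{s:desc}. At each step let $0^e$ be the longest vault in $F$. Requests of rank above $e$ are omitted from $L(P,F)$ and from the test that shrinks $P$. Each program now contributes $2t$ entries to the list, and $q(P,F)$ has rank $e$. In examining the true run, we ignore requests with invalid licences.

The first request of the true run that opens a vault outside $F$ has rank at most $e$, since otherwise its licence would have opened such a vault earlier. So $p^*$ stays in $P$, and at the end its run with $O_F$ is the true run. Inequality~(\ref{e:small}) still holds, because $\log(2t)\le a_j(|u|)/5$. The proof of Lemma~\ref{l:short} goes through with $7t$ requests in place of $6t$.

The simulations and the counting now take space $\poly(t+|F|)2^e$. The decoder pads its requests to length at least $10t^4$, so it learns the entire password of every vault in $F$. Hence it holds a valid licence of rank $e$. It can therefore ask $q(P,F)$, and it can do the final counting by $\mathsf{compute}$ requests, all in polynomial time. The descriptions have the same lengths as before, so conditional SoI holds almost surely.

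\paragraph{The collapse.}
Consider an oracle machine that runs in time $2^N$ on inputs of length $n$, where $N\ge n$ is a polynomial in $n$. On all these inputs together it makes at most $2^{2N+1}$ requests, each of length at most $2^N$. By Lemma~\ref{l:guess} with $r=1$, it opens a vault $0^e$ with $e>N$ with probability at most $2^{-7N}$. There are countably many machines. So almost surely, for each of them this happens for only finitely many $n$.

For the remaining $n$, the machine behaves as it does with $O_F$, where $F=\{0^1,\dots,0^N\}$. Given the passwords of $F$, this computation can be simulated without an oracle in space $2^{O(N)}$. Its result is therefore returned by a single $\mathsf{compute}$ request of polynomial length and rank $O(N)$.

To form this request it suffices to know the passwords of the first $O(N)$ vaults. They have polynomial total length and depend only on $n$, so the language is in P/poly. They are also unique and verifiable in polynomial time, so the language is in UP. This proves Theorem~\ref{t:exp}. \qed

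\section{Optimality of the parameters}\label{s:opt}

We prove Proposition~\ref{p:opt}. Let $k$ be large and let $t=k^D$, where the constant $D$ is so large that $t$ exceeds the time bound in (H1) for all $|x|\le k^2$. Cut a string $x$ into $h\le k$ blocks $x_1,\dots,x_h$ of length $\beta$. Suppose that, for some $T\ge t$, we have
\begin{equation}\label{e:blocks}
\sum_{i=1}^hC^T(x_i\mid x_1,\dots,x_{i-1})\le C^t(x)+O(h\log T).
\end{equation}
Accept $x$ if every term on the left exceeds $\beta-\log h-2$. This test takes time $2^\beta\poly(T)$. A random block fails with probability at most $1/(2h)$, so at least half of the strings are accepted. For a suitable $\beta=\lceil k/h\rceil+O(\log T)$, every accepted string has $C^t(x)>k$. If $h\beta\le k^2$, then (H1) shows that the circuit for this test has size above $2^{n/5}$. Hence
\[
k/h+\log T=\Omega(n).
\]

Below, $d\ge2$ is the constant of~(\ref{e:chain}), enlarged to cover the conversions between tuples and concatenations. In all three cases $h\beta\le k^2$.

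Under SoI, remove the last block repeatedly. This gives~(\ref{e:blocks}) with $\log T=d^h\log t$. For $h=\lfloor\log k/(2\log d)\rfloor$ we have $\log T=O(\sqrt k\log k)$. So $k/\log k=\Omega(n)$, and $k=\Omega(n\log n)$.

Under conditional SoI, halve recursively to depth $r$. This gives~(\ref{e:blocks}) with $h=2^r$ and $\log T=d^r\log t$. Take $r=\lfloor\delta\log k\rfloor$, where $\delta=1/(2\log(2d))\le1/4$. Again $\log T=O(\sqrt k\log k)$, so $k^{1-\delta}=\Omega(n)$.

Under the chain rule for $t^\gamma$ strings, take $D\ge1/\gamma$, $h=k$ and $T=t^d$. Then $\log k=\Omega(n)$. \qed

\section{Final remarks}

One motivation in~\cite{Z12} is the direct product question: is a concatenation random if each part is random given the earlier ones? Relative to the oracle of Theorem~\ref{t:main}(a), the polynomial-time answer depends on the number of parts. For two parts, (\ref{e:chain}) bounds the randomness deficiency of the pair by the sum of the two deficiencies plus $O(\log t)$. For $h$ parts of length $O(\log h)$ and $T=\poly(h)$, the test of Section~\ref{s:opt} runs in polynomial time. By (H1), for every fixed $\gamma>0$ and all large $h$, it accepts a string whose polynomial-time complexity is at most $h^\gamma$.

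Our separations are relative to oracles, and they do not decide whether SoI implies that GapMINKT is easy in the unrelativized world. They show that a proof would have to use non-relativizing methods. It would be interesting to find a natural computational problem whose easiness is equivalent to SoI. If the equivalence relativizes, that problem must be easy in a world where certifying the randomness of $N$-bit strings takes circuits of size $2^{\Omega(N/\log N)}$.

\begin{thebibliography}{99}

\bibitem{GHLLO} H. Goldberg, J. Hu, Z. Lu, J. Lyu, I. C. Oliveira. Asymmetry and complexity of nondeterministic computations. arXiv:2610.20188, 2026.

\bibitem{GK} H. Goldberg, V. Kabanets. A simpler proof of the worst-case to average-case reduction for polynomial hierarchy via symmetry of information. ECCC, 2022.

\bibitem{Hir} S. Hirahara. Symmetry of information from meta-complexity. CCC 2022.

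\bibitem{HILNO} S. Hirahara, R. Ilango, Z. Lu, M. Nanashima, I. C. Oliveira. A duality between one-way functions and average-case symmetry of information. STOC 2023.

\bibitem{HN} S. Hirahara, M. Nanashima. On worst-case learning in relativized Heuristica. FOCS 2021.

\bibitem{HMO} J. Hu, Y. Manor, I. C. Oliveira. Failure of symmetry of information for randomized computations. ECCC TR26-021, 2026.

\bibitem{I95} R. Impagliazzo. A personal view of average-case complexity. Structure in Complexity Theory, 1995.

\bibitem{I11} R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. CCC 2011.

\bibitem{IR} R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.

\bibitem{KK} V. Kabanets, A. Kolokolova. Kolmogorov's approach to P vs.\ NP: chain rules for time-bounded Kolmogorov complexity. ECCC TR25-089, revision 1, 2026.

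\bibitem{LR} T. Lee, A. Romashchenko. Resource bounded symmetry of information revisited. Theoretical Computer Science 345, 2005.

\bibitem{Lev} L. A. Levin. The tale of one-way functions. Problems of Information Transmission 39, 2003.

\bibitem{LM} L. Longpr\'e, S. Mocas. Symmetry of information and one-way functions. Information Processing Letters 46, 1993.

\bibitem{LW} L. Longpr\'e, O. Watanabe. On symmetry of information and polynomial time invertibility. Information and Computation 121, 1995.

\bibitem{PP} R. Paturi, P. Pudl\'ak. On the complexity of circuit satisfiability. STOC 2010.

\bibitem{Per} S. Perifel. Symmetry of information and nonuniform lower bounds. CSR 2007.

\bibitem{Wee} H. Wee. Finding Pessiland. TCC 2006.

\bibitem{Wil} C. B. Wilson. Relativized circuit complexity. Journal of Computer and System Sciences 31, 1985.

\bibitem{Z11} M. Zimand. Symmetry of information and bounds on nonuniform randomness extraction via Kolmogorov extractors. CCC 2011.

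\bibitem{Z12} M. Zimand. Symmetry of information: a closer look. arXiv:1206.5184, 2012.

\bibitem{ZL} A. K. Zvonkin, L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. Russian Mathematical Surveys 25, 1970.

\end{thebibliography}
\end{document}
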